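# Noise predictors can make principal support vector machines consistent

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal distance-weighted discrimination (PDWD) and principal support vector machines (PSVM) have been compared by appending pure noise predictors to a dataset and recording how little each estimate moves. We ask whether such predictors can help. When the predictors affect only the scale of the response, the population PSVM direction is zero for every cut and every cost, while PDWD works. We show that appending $k$ noise predictors, and discarding their coefficients after fitting, repairs PSVM. For normal predictors, finely sliced responses and $k$ polynomially smaller than $n$, the repair succeeds if and only if $k/\log n\to\infty$. We find the limit law of the candidate matrix at and above this threshold for sub-Gaussian predictors, and a second sharp threshold for the number of slices.

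**KEYWORDS:** data piling, dimension reduction, heteroscedasticity, noise predictors, zonoid regions

## 1 | INTRODUCTION

Let $Y$ be a response and $X$ a $p$-dimensional predictor. Sufficient dimension reduction (SDR) seeks the central space $\mathcal S_{Y|X}$, the smallest subspace whose orthogonal projection $P$ satisfies
$$Y\perp\!\!\!\perp X\mid PX .$$
We assume that it exists. Following Li (1991), many estimators start by slicing the response. The PSVM of Li, Artemiou, and Li (2011) fits a support vector machine (SVM) at each cut between slices and takes principal components of the normal vectors. Randall, Artemiou, and Qiao (2020) obtained PDWD by using the classifier of Marron, Todd, and Ahn (2007), which was designed to avoid data piling in high dimensions.

Contrary to that motivation, Randall et al. (2020) found that PSVM catches up with PDWD as the dimension grows, and they suggested that piling might be useful in SDR. They also appended independent normal predictors to a real dataset and saw PSVM move much more than PDWD. They counted this movement as a defect. We ask whether it can be movement toward the truth: can predictors that carry no information make an inconsistent principal machine consistent?

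Several related facts are known. Rifkin, Pontil, and Verri (1999) characterized the datasets on which the SVM normal is zero, so that all observations pile on one point. Chang, Park, and Yan (2026) showed that consistency of the SVM slope can fail under class imbalance. In SDR, Artemiou and Shu (2014) addressed imbalance, and Wang, Shin, and Wu (2018) addressed heteroscedasticity, by changing the objective. For nonsmooth regression losses, Bellec and Koriyama (2023) located a related exact-recovery transition when the dimension is proportional to $n$. Added noise predictors act as a ridge penalty in minimum-norm least squares (Kobak, Lomond, & Sanchez, 2020), and they serve as a reference for order determination (Luo & Li, 2021). To our knowledge, no existing result says what PSVM estimates when all its population normals vanish.

In this paper we settle that case for the scale model $Y=\sigma(X)\epsilon$. With $k$ noise predictors and $h$ slices, we prove the following.

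- For sub-Gaussian $X$ and enough slices, the rescaled PSVM matrix has an explicit limit when $k/\log n\to c\in(0,\infty]$. Its column space lies in $\mathcal S_{Y|X}$ exactly when $c=\infty$ (Theorem 2).
- For normal $X$, the condition $k/\log n\to\infty$ is necessary and sufficient. If the noise coordinates are kept, the signal appears in the *second* eigenvector, which is consistent if and only if the dimension diverges (Theorem 3).
- For normal $X$ and odd $h$, PSVM passes from being exactly zero to being consistent at $h^2k=n\log(n/k)$ (Theorem 4).

The mechanism is as follows. At the sample median the classes are balanced, and the SVM fits their chance difference in means. Nearby cuts keep a nonzero normal until the difference in class sizes reaches order $\{n(p+k)/\log n\}^{1/2}$. The signal at a cut is proportional to that difference, while the sampling error in the original coordinates stays of order $n^{1/2}$. Noise predictors widen the range of active cuts until the signal dominates.

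Section 2 describes the estimators and the model. Section 3 contains the asymptotic analysis, Section 4 treats normal predictors, and Section 5 is a discussion.

## 2 | PRINCIPAL MACHINES WITH NOISE PREDICTORS

### 2.1 | Review and estimation algorithm

For a fixed cost $\lambda>0$, PSVM uses the loss $\ell(u)=\lambda(1-u)^+$. PDWD uses
$$\ell(u)=\begin{cases}2\sqrt\lambda-\lambda u,&u<\lambda^{-1/2},\\ 1/u,&u\ge\lambda^{-1/2}.\end{cases}$$
Given an iid sample $(X_i,Y_i)$, $i=1,\dots,n$, and $2\le h\le n$, we consider this procedure.

1. Draw $W_1,\dots,W_n$ iid from $N(0,I_k)$, independently of the data. Put $Z_i=(X_i,W_i)\in\mathbb R^q$, where $q=p+k$, and let $\hat\Sigma$ be their sample covariance matrix.
2. For each cut $j=\lfloor ln/h\rfloor$, $l=1,\dots,h-1$, let $y_j$ be the $j$th smallest response. Set $\tilde Y_i=1$ if $Y_i>y_j$ and $\tilde Y_i=-1$ otherwise. Let $(\hat\theta_j,\hat t_j)$ minimize
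$$\theta^T\hat\Sigma\theta+\frac1n\sum_{i=1}^n\ell\{\tilde Y_i(\theta^TZ_i-t)\}.\tag{1}$$
3. Let $\hat\psi_j$ consist of the first $p$ coordinates of $\hat\theta_j$, and form
$$\hat M=\sum_j\hat\psi_j\hat\psi_j^T,\qquad \hat M_+=\sum_j\hat\theta_j\hat\theta_j^T .$$

For $k=0$ this is the usual left-versus-right algorithm. We say that $\hat M$ *concentrates on* $\mathcal S_{Y|X}$ if it is nonzero with probability tending to one and $\operatorname{tr}\{(I-P)\hat M\}/\operatorname{tr}\hat M\to0$ in probability. When $\mathcal S_{Y|X}$ is a line, this makes the leading eigenvector a consistent estimator of it.

### 2.2 | The scale model

We assume the following throughout. The letter $C$ denotes constants that do not depend on $n$, $k$ or $h$.

- **(A1)** The dimension $p\ge2$ is fixed and $X$ is sub-Gaussian, with mean zero and identity covariance. Moreover $\mathcal S_{Y|X}\ne\mathbb R^p$ and $\mathrm E(X\mid PX)=PX$.
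- **(A2)** $Y=\sigma(X)\epsilon$ with $|\log\sigma(x)|\le C(1+\|x\|)$. The error $\epsilon$ is independent of $X$, has median zero, and has a Lipschitz density $f$ with $f(0)>0$.
- **(A3)** The vector $a=\mathrm E\{X/\sigma(X)\}/\mathrm E\{1/\sigma(X)\}$ is nonzero.
- **(A4)** $q\le n^{1-20\eta}$ for some fixed $\eta>0$.

The standardization in (A1) does not affect concentration, because (1) is affine equivariant. Since $\sigma(X)$ is a function of $PX$, the linearity condition gives $a\in\mathcal S_{Y|X}$. We identify $a$ with $(a,0)\in\mathbb R^q$. An example is $Y=\exp(\beta^TX)\epsilon$ with $X$ and $\epsilon$ standard normal, where $a=-\beta$.

Let $F$ be the distribution function of $Y$. It is Lipschitz, and
$$\Pr(Y\le y\mid Z)=\tfrac12+f(0)y/\sigma(X)+O\{y^2/\sigma(X)^2\}.\tag{2}$$

**Proposition 1.** *Consider the population version of (1) at a dividing point $y$ with $0<F(y)<1$. For PSVM the minimizer has $\theta=0$. For PDWD it has $\theta=(\psi_y,0)$ with $\psi_y\in\mathcal S_{Y|X}$, and $\psi_y\neq0$ for all sufficiently small $y\ne0$.*

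*Proof.* The first claim is an instance of the Fisher consistency of the hinge loss (Lin, 2002). If $y\ge0$, then $\pi=\Pr(Y>y\mid Z)\le1/2$, and
$$\pi(1-u)^++(1-\pi)(1+u)^+\ge2\pi,$$
with equality at $u=-1$. The constant fit $-1$ therefore minimizes both terms of the objective. The case $y<0$ is symmetric.

For PDWD, Jensen's inequality removes the coefficients of $W$, and Theorem 1 of Randall et al. (2020), which states unbiasedness under the linearity condition, gives $\psi_y\in\mathcal S_{Y|X}$. The loss is differentiable with $\ell'<0$. If $\psi_y=0$, stationarity says that $X$ is uncorrelated with $\tilde Y\ell'(-\tilde Yt)$. This variable is a nonconstant function of $\tilde Y$, so $\mathrm E(X\tilde Y)=0$. However, (2) gives $\mathrm E(X\tilde Y)=-2f(0)y\,\mathrm E(X/\sigma)+O(y^2)$, which is nonzero for small $y\neq 0$. ∎

The sample behavior of PDWD follows by a standard argument, which we include for comparison.

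**Proposition 2.** *For PDWD with $h\to\infty$, we have $h^{-1}\hat M\to\int\psi_y\psi_y^T\,dF(y)$ in probability. Thus $\hat M$ concentrates on $\mathcal S_{Y|X}$ with or without noise predictors.*

*Proof.* We have $\|\hat\Sigma-I\|\to0$ in probability. Comparison with $(\theta,t)=0$ then bounds all $\|\hat\theta_j\|$ by a constant. For $j/n\in[\varepsilon,1-\varepsilon]$, the inequality $\ell(u)\ge\lambda(-u)^+$ also bounds the intercepts.

On a bounded parameter set and for fixed $y$, symmetrization and contraction bound the difference between the sample and population objectives by $O_P(\sqrt{q/n})$. Changing a fraction $\varepsilon'$ of the labels changes either objective by $O(\sqrt{\varepsilon'})$, by Cauchy–Schwarz. The convergence is therefore uniform in $y$.

The population objective exceeds its minimum by at least $\|\theta-(\psi_y,0)\|^2$. Hence $\psi_y$ is continuous in $F(y)$, and $\hat\psi_j-\psi_{y_j}\to0$ uniformly over these cuts. Sum over $j$ and let $\varepsilon\downarrow0$. ∎

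## 3 | ASYMPTOTIC ANALYSIS OF PSVM

From now on $\ell$ is the hinge loss. Define
$$\hat v_j=\frac{2n}{\lambda}\hat\theta_j,\qquad m_j=2j-n,\qquad N=\sqrt{nq},\qquad \bar m=Nn^{\eta}.$$
Thus $m_j$ is the size of the negative class minus that of the positive class. We call a cut *central* if $|m_j|\le\bar m$ and *outer* otherwise. By (A4), $q/N=N/n\le n^{-10\eta}$.

We write $U=\tilde O(V)$ if, for every $\varepsilon>0$, the bound $|U|\le n^\varepsilon V$ holds with probability tending to one, simultaneously over all cuts, directions and levels under consideration.

### 3.1 | The normal vector at one cut

The first lemma is a quantitative version of the description of the SVM normal as a cropped difference of means (Bennett & Bredensteiner, 2000; Carmichael & Marron, 2017).

Fix a cut with $m=m_j\ge0$, and let $n_+=n-j$. For $u\in\mathbb R^n$, let $T(u)$ be the sum of the $m$ largest values of $-u_i$ in the negative class. Put
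$$H(u)=T(u)-\sum_i\tilde Y_iu_i,\qquad R(u)=\min_t\sum_i\{1-\tilde Y_i(u_i-t)\}^+-2n_+ .$$

**Lemma 1.** *Let $u^*$ be the $n_+$th largest $u_i$ in the negative class. Then*
$$0\le R(u)-H(u)\le2\sum_i(|u_i|-1)^+,\qquad -H(u)\le\sum_i\tilde Y_i(u_i-u^*)^+ .$$

*Proof.* The quantity $H(u)$ is the sum of the $n_+$ largest values in the negative class minus the sum over the positive class. Equivalently,
$$H(u)=\sum_{\tilde Y_i=-1}(u_i-u^*)^+-\sum_{\tilde Y_i=1}(u_i-u^*),$$
which gives the last inequality. Keeping only these $2n_+$ observations in $R$, and dropping the positive parts, gives $R\ge H$. If all $|u_i|\le1$, the choice $t=1+u^*$ gives equality. Both functions are 1-Lipschitz in the $\ell_1$ norm, so truncation to $[-1,1]$ proves the remaining bound. ∎

For $v\in\mathbb R^q$, we write $H(v)$, $R(v)$ and $T(v)$ for these functions at $u_i=v^TZ_i$.

**Lemma 2.** *There is a constant $C$ such that, with $b=C\sqrt{\log n}$ and with probability tending to one, the following hold for all unit vectors $e\in\mathbb R^q$.*

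*(a) $\sum_i(|e^TZ_i|-\tau)^+\le Cq/\tau$ for all $\tau\ge b$.*

*(b) For every event $A=\{e^TZ>\tau,\ Y\in B\}$, with $\tau\in\mathbb R$ and $B$ an interval, the number $\#A$ of observations in $A$ satisfies*
$$|\#A-n\Pr(A)|\le C\sqrt{n\Pr(A)\,q\log n}+Cq\log n .$$

*(c) $\|\hat\Sigma-I\|\le C\sqrt{q\log n/n}$.*

*Proof.* A signed sum of $l$ distinct $Z_i$ is sub-Gaussian with parameter $O(\sqrt l)$. A net on the sphere and a union bound over the at most $(2n)^l$ such sums bound all their norms by $C_1(\sqrt{lq}+l\sqrt{\log n})$, for all $l$ at once. If $\tau\ge2C_1\sqrt{\log n}$, the sum in (a) is thus at most $\max_l(C_1\sqrt{lq}-l\tau/2)\le C_1^2q/(2\tau)$.

Part (b) is the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet, & Lugosi, 2005, Theorem 5.1), since the logarithm of the shatter coefficient is $O(q\log n)$. Part (c) is the sub-Gaussian covariance bound (Vershynin, 2018, Section 4.7). ∎

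We take the constant in $b$ large enough that also
$$n\mathrm E(|e^TZ|-b)^+\le1,\qquad n\mathrm E[(1+1/\sigma)1\{\|X\|>b\}]\le1.\tag{3}$$
On $\{\|X\|\le b\}$, both $\sigma$ and $1/\sigma$ are at most $n^{o(1)}$.

The zonoid region of $Z$ at level $\delta$ (Koshevoy & Mosler, 1997) is the compact convex set
$$K_\delta=\{\mathrm E(\alpha Z):\ 0\le\alpha\le1/\delta,\ \mathrm E\alpha=1\},$$
where $\alpha$ ranges over functions of $Z$. It contains the origin. Let
$$D=(D_X,D_W)=\sum_i\operatorname{sign}(\epsilon_i)(Z_i-a).$$
Then $D_X/\sqrt n$ converges in distribution to $\xi\sim N(0,I_p+aa^T)$, and $D_W\sim N(0,nI_k)$ is independent of $D_X$. For a central cut, define
$$v_j=\text{the shortest vector in }\ D+m_j\,(K_{2|m_j|/n}-a),\tag{4}$$
with $v_j=D$ if $m_j=0$. For an outer cut, define $v_j=0$. The next theorem shows that the single random vector $D$ governs all the normals.

**Theorem 1.** *For central cuts, $\|\hat v_j-v_j\|=\tilde O(Nn^{-\eta})$. For outer cuts, $\|\hat v_j\|=\tilde O(N^2/|m_j|)$.*

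*Proof.* Replacing $Y$ by $-Y$ reverses the signs of $\hat v_j$, $m_j$ and $D$, so we may assume $m=m_j\ge0$. The vector $\hat v_j$ minimizes
$$Q(v)=\tfrac12v^T\hat\Sigma v+\frac{2n}{\lambda}R\Big(\frac{\lambda v}{2n}\Big)\ \ge\ \tfrac12v^T\hat\Sigma v+H(v).$$
Since $Q(0)=0$, Lemma 2(c) gives
$$\|\hat v_j\|\le3\sup_{\|e\|=1}\{-H(e)\}^+ .\tag{5}$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives $F(y_j)=\frac12+\frac m{2n}+\tilde O(n^{-1/2})$. Below, expectations are computed at a fixed $y$ and then evaluated at $y_j$, which the uniformity in Lemma 2 permits. By Lemma 2(a), truncating the values $e^TZ_i$ to $[-b,b]$ changes $H(e)$, $T(e)$ or any partial sum by $O(q)$.

*Outer cuts.* Since $F$ is Lipschitz, $y_j\ge m/(Cn)$. For $y>0$ we have $\mathrm E(\tilde Y\mid Z)\le-C^{-1}\min(y/\sigma,1)$. By (3), there is therefore a deterministic $\beta_n=n^{-o(1)}\le1/2$ such that
$$n\mathrm E(\tilde Y1_A)\le-2\beta_nm\Pr(A)+1$$
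for every half-space $A$. Apply Lemma 2(b) to the two classes within $A$, and use
$$C\sqrt{n\Pr(A)q\log n}\le\tfrac12\beta_nm\Pr(A)+\tilde O(N^2/m).$$
This gives $\sum_i\tilde Y_i1_A(Z_i)\le-\beta_nm\Pr(A)+\tilde O(N^2/m)$. Now apply Lemma 1 to the truncated values and integrate over the level of the half-space:
$$-H(e)\le-\beta_nm\int_{u^*}^b\Pr(e^TZ>\tau)\,d\tau+\tilde O(N^2/m).\tag{6}$$
Together with (5), this proves the second claim.

*Central cuts.* By (2), $|y_j|=\tilde O(\bar m/n)$. Note that
$$\sqrt{q\bar m}+q+\bar m^2/n=O(Nn^{-3\eta}).\tag{7}$$
Let $B$ be the interval between $0$ and $y_j$. Since $\sum_i\tilde Y_i=-m$,
$$\sum_i\tilde Y_iZ_i-(D-ma)=\pm2\sum_{Y_i\in B}(Z_i-a).$$
Because $\mathrm E\{(Z-a)/\sigma\}=0$, (2) shows that the expectation of the last sum has norm $\tilde O(\bar m^2/n)$. Also $n\Pr(Y\in B)=\tilde O(\bar m)$. Integrating Lemma 2(b) over the levels in $[-b,b]$ bounds the deviation of this sum, in every direction, by $\tilde O(\sqrt{q\bar m}+q)$. Thus
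$$\Big\|\sum_i\tilde Y_iZ_i-(D-ma)\Big\|=\tilde O(Nn^{-3\eta}).\tag{8}$$

Next let $\hat\mu(\tau)$ count the observations in the negative class with $-e^TZ_i>\tau$, and let $\mu(\tau)=\frac n2\Pr(-e^TZ>\tau)$. By (3) and Lemma 2(b),
$$|\hat\mu-\mu|=\tilde O(\mu\bar m/n+\sqrt{\mu q}+q).$$
If $\mu>2\bar m$, both $\mu$ and $\hat\mu$ exceed $m$. Otherwise (7) applies. In both cases, $\min(m,\hat\mu)-\min(m,\mu)=\tilde O(Nn^{-3\eta})$. For $m>0$, the layer-cake formula gives
$$T(e)=-mb+\int_{-b}^b\min(m,\hat\mu)\,d\tau+O(q),$$
$$m\max_{z\in K_{2m/n}}(-e^Tz)=-mb+\int_{-b}^b\min(m,\mu)\,d\tau+O(1).$$
Let $G$ be the set in (4), and put $H^\circ(v)=\max_{g\in G}(-v^Tg)$. The last two formulas and (8) yield
$$\sup_{\|e\|=1}|H(e)-H^\circ(e)|=\tilde O(Nn^{-3\eta}).\tag{9}$$

The shortest vector $v_j$ of $G$ minimizes $Q^\circ(v)=\frac12\|v\|^2+H^\circ(v)$. Since $D-ma\in G$, relations (5) and (9) show that both $v_j$ and $\hat v_j$ have norm $\tilde O(\bar m)$. At either vector, $\theta=\lambda v/(2n)$ has $\|\theta\|\le1/b$, so Lemmas 1 and 2(a) give $0\le R(\theta)-H(\theta)\le Cq\|\theta\|^2$. With Lemma 2(c) and (9), it follows that at both vectors
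$$|Q-Q^\circ|=\tilde O(\bar m^2n^{-10\eta}+\bar mNn^{-3\eta})=\tilde O(N^2n^{-2\eta}).$$
Strong convexity of $Q^\circ$ and optimality of $\hat v_j$ for $Q$ now give
$$\tfrac12\|\hat v_j-v_j\|^2\le Q^\circ(\hat v_j)-Q^\circ(v_j)=\tilde O(N^2n^{-2\eta}).\qquad∎$$

### 3.2 | The number of noise predictors

To evaluate (4) we need the shape of $K_\delta$ for small $\delta$. Let $\rho(\delta)$ be the mean of a standard normal variable conditioned on its upper tail of probability $\delta$, with $\rho(1)=0$.

For $k\ge1$, convexity and rotational invariance give $K_\delta=\{(x,w):\|w\|\le\varrho_\delta(x)\}$. Conditioning on $X$ shows that
$$\varrho_\delta(x)=\max\{\mathrm E[g\,\rho(\delta g)]:\ 0\le g\le1/\delta,\ \mathrm Eg=1,\ \mathrm E(gX)=x\}.$$
Here $g$ is a function of $X$, and the maximum of the empty set is $-\infty$. Put
$$J_\delta(x)=\rho(\delta)\{\rho(\delta)-\varrho_\delta(x)\}.$$
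This function is convex and nonnegative, and $J_\delta(0)=0$. It is infinite outside the closed convex hull $\mathcal C$ of the support of $X$. Let
$$\Lambda^*(x)=\sup_u\{u^Tx-\log\mathrm Ee^{u^TX}\}$$
be the Cramér transform of $X$.

**Lemma 3.** *As $\delta\downarrow0$, we have $\rho(\delta)^2\sim2\log(1/\delta)$. There are numbers $\varepsilon_\delta\to0$ such that $J_\delta\ge(1-\varepsilon_\delta)\Lambda^*-\varepsilon_\delta$ everywhere. Moreover, $J_\delta\to\Lambda^*$ locally uniformly on the interior of $\mathcal C$.*

*Proof.* Direct differentiation shows that $-d(\rho^2/2)/d\log\delta$ equals one minus the variance of the conditioned normal variable. It lies in $(0,1)$ and tends to one as $\delta\downarrow0$. Integration gives the first claim, and also
$$\tfrac12\{\rho(\delta)^2-\rho(\delta g)^2\}=\{1+o(1)\}\log g,\tag{10}$$
uniformly over $0<g\le1/\delta$.

Let $\chi_\delta(g)=g\rho(\delta)\{\rho(\delta)-\rho(\delta g)\}$, with $\chi_\delta(0)=0$. Then $J_\delta(x)$ is the minimum of $\mathrm E\chi_\delta(g)$ over the admissible $g$. The inequality $A(A-B)\ge(A^2-B^2)/2$ and (10) give
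$$\chi_\delta(g)\ge(1-\varepsilon_\delta)g\log g-\varepsilon_\delta .$$
The entropy inequality $\mathrm E(g\log g)\ge\Lambda^*\{\mathrm E(gX)\}$ then proves the lower bound.

By (10), $\chi_\delta(g)\to g\log g$ pointwise and $|\chi_\delta(g)|\le Cg|\log g|$. Hence the convex function $\bar J=\limsup J_\delta$ satisfies $\bar J\{\mathrm E(gX)\}\le\mathrm E(g\log g)$ for every bounded density $g$.

Each interior point $x$ of $\mathcal C$ is the mean of an exponential tilt $g\propto e^{u^TX}$, whose entropy is $\Lambda^*(x)$. Restricting the tilt to large balls gives points $x_l\to x$ with $\limsup_l\bar J(x_l)\le\Lambda^*(x)$. Thus $\bar J$ is finite on a dense convex subset of the interior, and so it is finite and continuous throughout the interior. It follows that $\bar J\le\Lambda^*$ there. Pointwise convergence of convex functions on an open set is locally uniform. ∎

The range of active cuts will be $|m_j|=O_P(L)$, where we define
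$$r=\sqrt{\log(n/q)},\qquad L=\|D\|/r,\qquad s_j=m_j/L,\qquad\Delta=\frac{2n}{hL}.$$
The ratio $\|D\|/N$ is bounded away from zero and infinity in probability, and it tends to one if $k\to\infty$. Up to errors $O(1/L)$, the $s_j$ form a grid of mesh $\Delta$. This mesh tends to zero under the condition
$$h^2q/(n\log n)\to\infty,\tag{11}$$
which holds, for example, when $h=n$.

Whenever $n/h\le\bar m$, there are $O(\bar mh/n)$ central cuts, and the sum of $m_j^{-2}$ over the outer cuts is $O\{h/(n\bar m)\}$. Theorem 1 then gives
$$\Delta L^{-2}\sum_j\|\hat v_j-v_j\|^2=L^{-3}\,\tilde O(N^3n^{-\eta})=o_P(1).\tag{12}$$
Write $\rho_j=\rho(2|m_j|/n)$ for $m_j\ne0$. Since $r^2\ge20\eta\log n$, Lemma 3 gives, for large $n$,
$$\rho_j\ge0.9\,r\ \text{ at central cuts},\qquad \rho_j\sim r\ \text{ if }s_j\to s\ne0.\tag{13}$$

**Theorem 2.** *Suppose that (11) holds and $k/\log n\to c\in(0,\infty]$. Put $\zeta=\xi/\sqrt c$, with $\zeta=0$ if $c=\infty$. For $s\ne0$, let $x(s)$ minimize*
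$$\Phi_s(x)=\tfrac12\|\zeta+s(x-a)\|^2+|s|(1-|s|)^+\Lambda^*(x)\tag{14}$$
*over $\mathcal C$, with the convention $0\cdot\infty=0$. Let $w(s)=\zeta+s\{x(s)-a\}$. Then, in distribution,*
$$\frac{8}{\lambda^2h}\Big\{\frac{n\log(n/k)}{k}\Big\}^{3/2}\hat M\ \longrightarrow\ \Gamma_c=\int_{\mathbb R}w(s)w(s)^T\,ds .$$
*The matrix $\hat M$ concentrates on $\mathcal S_{Y|X}$ if and only if $c=\infty$.*

*Proof.* We have $L^2/n\to c$ in probability, so $\zeta_n=D_X/L$ converges in distribution to $\zeta$. Let $w_j$ be the first $p$ coordinates of $v_j/L$. These depend only on $(D_X,\|D_W\|)$. By Skorokhod representation we may therefore assume that $\zeta_n\to\zeta$, $\|D\|/N\to1$ and $\|D_W\|/L\sim r$ almost surely.

Consider a central cut with $m_j\neq0$, and let $\delta=2|m_j|/n$. Minimizing first over the noise coordinates in (4) shows that $w_j=\zeta_n+s_j(x_j-a)$, where $x_j$ minimizes
$$\tfrac12\|\zeta_n+s_j(x-a)\|^2+\gamma_j\{J_\delta(x)\}.\tag{15}$$
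Here
$$\gamma_j(z)=\tfrac12\{(A_j+|s_j|z/\rho_j)^+\}^2-\tfrac12(A_j^+)^2,\qquad A_j=\|D_W\|/L-|s_j|\rho_j .$$
Comparison with $x=0$ gives $\|w_j\|\le\|\zeta_n-s_ja\|$.

Suppose that $s_j\to s\notin\{0,\pm1\}$. By (13), $A_j/\rho_j\to1-|s|$. The nondecreasing functions $\gamma_j$ thus converge to $z\mapsto|s|(1-|s|)^+z$, locally uniformly on $[0,\infty)$. By Lemma 3, the objective (15) converges to $\Phi_s$ on the interior of $\mathcal C$. Along any sequence tending to a point $x\in\mathcal C$, its lower limit is at least $\Phi_s(x)$.

The origin is interior to $\mathcal C$, and shrinking $x$ toward it does not increase $\Lambda^*$. So the infimum of $\Phi_s$ over the interior equals its minimum over $\mathcal C$. The $x_j$ are bounded and $\Phi_s$ is strongly convex. Hence $x_j\to x(s)$ and $w_j\to w(s)$.

The point $a$ is interior to $\mathcal C$, because it is the mean of a law equivalent to that of $X$. Choose a closed ball of radius $\varepsilon_0$ about $a$ within the interior. At a central cut with $|s_j|\ge\max(2,\|\zeta_n\|/\varepsilon_0)$, the point $x=a-\zeta_n/s_j$ lies in this ball. There $J_\delta$ is bounded, while $A_j\le-0.8r$ by (13). Both terms of (15) vanish at this point, and so $w_j=0$.

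Dominated convergence now gives $\Delta\sum_jw_jw_j^T\to\Gamma_c$. By (12), the same limit holds for $\Delta L^{-2}(2n/\lambda)^2\hat M$. Substituting $L\sim\{nk/\log(n/k)\}^{1/2}$ gives the stated normalization.

Suppose that $c=\infty$. Then $w(s)=0$ for $|s|\ge1$, so let $0<|s|<1$. Linearity and Jensen's inequality give $\mathrm Ee^{u^TX}\ge\mathrm Ee^{u^TPX}$, and hence $\Lambda^*(Px)\le\Lambda^*(x)$. Since $Pa=a$, replacing $x(s)$ by $Px(s)$ would lower (14) unless the two are equal. Thus $w(s)\in\mathcal S_{Y|X}$. If $w(s)=0$, then $x(s)=a$ and $\nabla\Lambda^*(a)=0$. This forces $a=\mathrm EX=0$, contrary to (A3). Therefore $\Gamma_\infty$ is nonzero and its column space lies in $\mathcal S_{Y|X}$.

Suppose that $c<\infty$. Sub-Gaussianity gives $\Lambda^*(x)\ge\|x\|^2/C$. Comparing $x(s)$ with the origin in (14), we get $\|sx(s)\|^2=O(|s|)$ as $s\to0$. Hence $w(s)\to\zeta$, which almost surely lies outside $\mathcal S_{Y|X}$. It follows that $\operatorname{tr}\{(I-P)\Gamma_c\}>0$ almost surely. ∎

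Exponential tilting also governs infinitely imbalanced logistic regression (Owen, 2007). Here the classes are nearly balanced, and the tilt comes from the normal tails of the added predictors.

## 4 | NORMAL PREDICTORS

When $X$ is normal, $K_\delta$ is the ball of radius $\rho(\delta)$. At central cuts, (4) becomes soft thresholding:
$$v_j=\kappa_j(D-m_ja),\qquad\kappa_j=\Big(1-\frac{|m_j|\rho_j}{\|D-m_ja\|}\Big)^+,\tag{16}$$
with $\kappa_j=1$ if $m_j=0$. This lets us treat every $k$ allowed by (A4), including $k=0$.

### 4.1 | The leading eigenvectors

**Theorem 3.** *Let $X$ be normal and suppose that (11) holds.*

*(a) If $k/\log n\to c\in[0,\infty)$, then in distribution*
$$\frac{\hat M}{\operatorname{tr}\hat M}\ \longrightarrow\ \frac{\xi\xi^T+\frac c{10}aa^T}{\|\xi\|^2+\frac c{10}\|a\|^2}.$$
*If $k/\log n\to\infty$, the limit is $aa^T/\|a\|^2$. The distance from the leading eigenvector of $\hat M$ to $\mathcal S_{Y|X}$ tends to zero in probability if and only if $k/\log n\to\infty$.*

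*(b) Let $a_\perp$ be the component of $a$ orthogonal to $D$. Up to signs and errors $o_P(1)$, the first two eigenvectors of $\hat M_+$ are $D/\|D\|$ and $a_\perp/\|a_\perp\|$. The second converges to $\pm a/\|a\|$ if and only if $k\to\infty$. In that case the first is asymptotically orthogonal to $\mathcal S_{Y|X}$.*

*Proof.* We have $\|D-m_ja\|=L\{r+O(|s_j|)\}$. By (13), $\kappa_j=0$ at central cuts with $|s_j|\ge2$, and $\kappa_j\to(1-|s|)^+$ when $s_j\to s\ne0$. Put $\kappa_j=0$ at outer cuts. Bounded convergence gives, in probability,
$$\Delta\sum_j\kappa_j^2\to\tfrac23,\qquad\Delta\sum_j\kappa_j^2s_j\to0,\qquad\Delta\sum_j\kappa_j^2s_j^2\to\tfrac1{15}.$$
Let $V$ and $\hat V$ have columns $\Delta^{1/2}v_j/L$ and $\Delta^{1/2}\hat v_j/L$. Then $\hat V\hat V^T$ is a multiple of $\hat M_+$, and (12) gives $\|\hat V-V\|_F=o_P(1)$. By (16),
$$VV^T=(D/L,\ a)\,B_n\,(D/L,\ a)^T,\qquad B_n\to\operatorname{diag}(\tfrac23,\tfrac1{15}).\tag{17}$$

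(a) The upper left $p\times p$ block of (17) has trace bounded away from zero, so replacing $V$ by $\hat V$ causes a relative error $o_P(1)$. Up to such an error, this block is proportional to
$$\frac{D_XD_X^T}{n}+\frac{L^2}{10n}\,aa^T .$$
Since $L^2/n\to c$, including when $c=0$ or $c=\infty$, the limits follow.

Almost surely, $\xi\notin\mathcal S_{Y|X}$ and $\xi^Ta\ne0$. Suppose that $c<\infty$ and that a leading eigenvector $e$ of the limit lies in $\mathcal S_{Y|X}$. The eigenvector equation forces $\xi^Te=0$, and then $e$ must be parallel to $a$, a contradiction. If $k/\log n\not\to\infty$, apply this argument along a subsequence with finite $c$.

(b) Since $\|D/L\|=r\to\infty$, (17) shows that the first singular value of $V$ is asymptotic to $r\sqrt{2/3}$, with left singular vector $D/\|D\|+o_P(1)$. The product of the two nonzero singular values is $r\|a_\perp\|\sqrt{\det B_n}$. The second is therefore asymptotic to $\|a_\perp\|/\sqrt{15}$.

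The squared cosine of the angle between $D$ and $a$ is
$$\frac{(a^TD_X)^2}{\|a\|^2(\|D_X\|^2+\|D_W\|^2)}.\tag{18}$$
As $p\ge2$, this is bounded away from one in probability. The second singular value is thus bounded away from zero in probability. By the perturbation theorem of Wedin (1972), the leading one- and two-dimensional left singular spaces of $\hat V$ approach those of $V$. This identifies the two eigenvectors.

Finally, (18) tends to zero in probability exactly when $k\to\infty$. In that case $\|D_X\|/\|D\|\to0$ as well. ∎

Part (b) can be read without reference to added predictors. The matrix $\hat M_+$ is the ordinary PSVM matrix for a standard normal predictor of dimension $q$. Its second eigenvector is inconsistent for $a/\|a\|$ in every fixed dimension, and consistent when the dimension diverges.

### 4.2 | The number of slices

Noise predictors help only if some unbalanced cut falls in the active range. We take $h$ odd, so that no cut is placed at the median.

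**Theorem 4.** *Let $X$ be normal, let $h\ge3$ be odd, and suppose that*
$$\frac{k}{\log n}\to\infty,\qquad\frac{h^2k}{n\log(n/k)}\to\nu\in[0,\infty].$$
*If $\nu<1$, then with probability tending to one $\hat\theta_j=0$ at every cut. If $\nu>1$, then $\hat M/\operatorname{tr}\hat M\to aa^T/\|a\|^2$ in probability.*

*Proof.* We have $(hL/n)^2\to\nu$, and the smallest $|m_j|$ is $n/h+O(1)$. Theorem 3 covers $\nu=\infty$.

Let $1<\nu<\infty$. Only boundedly many cuts have $|s_j|<2$, and $v_j=0$ at the others. Since $D_X/L\to0$, (16) shows that the first $p$ coordinates of $v_j/L$ are $-s_j(1-|s_j|)^+a+o_P(1)$. At the two innermost cuts, $|s_j|\to\nu^{-1/2}\in(0,1)$, so these vectors do not vanish. As $\Delta$ has a positive limit, (12) proves the claim.

Let $\nu<1$. For some $\varepsilon>0$, with probability tending to one, every cut has $|m_j|\ge(1+\varepsilon)L$ and at least $L$ observations in each class. By symmetry take $m=m_j>0$. By (5), it suffices to prove $H(e)\ge0$ for all unit vectors $e$.

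At a central cut, (9) gives
$$H(e)\ge m(\rho_j-\|a\|)-\|D\|-\tilde O(Nn^{-3\eta}).$$
The function $\delta\rho(\delta)$ increases on $(0,1/2)$. With (13), this shows that the first term is at least $\{1+\varepsilon-o_P(1)\}\|D\|$. Hence $H(e)>0$.

At an outer cut we use (6). Let $\bar\Phi$ be the standard normal tail function. At least $n_+$ truncated values are no smaller than $u^*$, and $n_+\ge L\gg q\log n$. Lemma 2(b) therefore gives $\bar\Phi(u^*)\ge n_+/(2n)$. In particular, $u^*+1/b\le b$. Since $\bar\Phi(\tau+1/b)\ge\bar\Phi(\tau)/C$ for $\tau\le b$, we obtain
$$H(e)\ge\frac{\beta_nmn_+}{Cnb}-\tilde O(N^2/m).$$
It remains to see that $m^2n_+/(nN^2)$ is at least a positive power of $n$. If $n_+\ge n/4$, it is at least $n^{2\eta}/4$. Otherwise $m\ge n/2$, and it is at least $L/(4q)\ge n^{9\eta}$ with probability tending to one. Thus $H(e)>0$ at these cuts too. ∎

## 5 | DISCUSSION

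In the scale model, the piling that harms PSVM is already present in fixed dimension, where the population fit is constant at every cut. PDWD avoids it because its loss is differentiable. Noise predictors leave the limit of PDWD unchanged, while enough of them move PSVM into the central space. So the distance an estimate moves when noise is appended is not by itself a measure of the harm done.

The added predictors supply no information. They allow PSVM to use cuts that the hinge loss would otherwise discard, and the repair is only partial. For normal predictors, Theorem 3 shows that the limit contains the single direction $a$, even when the central space is larger. We would therefore still use PDWD when scale effects are expected.

Our results are asymptotic, and a logarithmic threshold may emerge slowly with $n$. They concern a constant conditional median, so they do not account for the simulations of Randall et al. (2020), whose models have a location signal. We have not treated nonnormal noise predictors, or nonnormal $X$ with $k=o(\log n)$. Theorem 1 reduces the latter case to a question about the zonoid regions of the predictors.

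## REFERENCES

Artemiou, A., & Shu, M. (2014). A cost based reweighted scheme of principal support vector machine. In *Topics in Nonparametric Statistics*. New York, NY: Springer.

Bellec, P. C., & Koriyama, T. (2023). Existence of solutions to the nonlinear equations characterizing the precise error of M-estimators. arXiv:2312.13254.

Bennett, K. P., & Bredensteiner, E. J. (2000). Duality and geometry in SVM classifiers. *Proceedings of the 17th International Conference on Machine Learning*, 57–64.

Boucheron, S., Bousquet, O., & Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 323–375.

Carmichael, I., & Marron, J. S. (2017). Geometric insights into support vector machine behavior using the KKT conditions. arXiv:1704.00767.

Chang, Y., Park, J. Y., & Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.

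Kobak, D., Lomond, J., & Sanchez, B. (2020). The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *Journal of Machine Learning Research*, 21(169), 1–16.

Koshevoy, G., & Mosler, K. (1997). Zonoid trimming for multivariate distributions. *The Annals of Statistics*, 25, 1998–2017.

Li, B., Artemiou, A., & Li, L. (2011). Principal support vector machines for linear and nonlinear sufficient dimension reduction. *The Annals of Statistics*, 39, 3182–3210.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86, 316–342.

Lin, Y. (2002). Support vector machines and the Bayes rule in classification. *Data Mining and Knowledge Discovery*, 6, 259–275.

Luo, W., & Li, B. (2021). On order determination by predictor augmentation. *Biometrika*, 108, 557–574.

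Marron, J. S., Todd, M. J., & Ahn, J. (2007). Distance-weighted discrimination. *Journal of the American Statistical Association*, 102, 1267–1271.

Owen, A. B. (2007). Infinitely imbalanced logistic regression. *Journal of Machine Learning Research*, 8, 761–773.

Randall, H., Artemiou, A., & Qiao, X. (2020). Sufficient dimension reduction based on distance-weighted discrimination. *Scandinavian Journal of Statistics*. https://doi.org/10.1111/sjos.12484

Rifkin, R., Pontil, M., & Verri, A. (1999). A note on support vector machine degeneracy. *Lecture Notes in Artificial Intelligence*, 1720, 252–263.

Vershynin, R. (2018). *High-dimensional probability*. Cambridge, UK: Cambridge University Press.

Wang, C., Shin, S. J., & Wu, Y. (2018). Principal quantile regression for sufficient dimension reduction with heteroscedasticity. *Electronic Journal of Statistics*, 12, 2114–2140.

Wedin, P.-Å. (1972). Perturbation bounds in connection with singular value decomposition. *BIT*, 12, 99–111.
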